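# Equivalence of ℓ⁰ and ℓ¹ minimization in general dictionaries via one row of the Gram matrix

Claude

*Autonomous unpublished manuscript*

**Donoho and Elad showed that a sufficiently sparse representation in an arbitrary dictionary is both the sparsest one and the one of least ℓ¹ norm. They gave two sparsity thresholds for the ℓ¹ problem, with a proof for each, and a third argument for the ℓ⁰ problem. This article obtains all three results from two displayed estimates, using a single row of the Gram matrix. The same estimates show that ℓ¹ minimization succeeds throughout the range in which diagonal dominance guarantees ℓ⁰ uniqueness. No criterion depending only on cumulative coherence can do better. We illustrate the gain by separating overlapping pulses from sinusoids.**

A signal usually has many expansions in a redundant system, and finding the shortest is a combinatorial problem. A basic theorem of Donoho and Elad (1) says that convex optimization finds it, provided the expansion is short and the elements of the system are weakly correlated. The purpose of this article is to prove that theorem with as little apparatus as possible.

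Let $\mathbf D$ be a complex $N\times L$ matrix, the dictionary. Its columns, the atoms, have unit Euclidean length, and nothing else is assumed. For a signal $S\in\mathbf C^N$, consider

$$(P_0)\qquad \text{Minimize }\|\gamma\|_0\quad\text{subject to}\quad \mathbf D\gamma=S, \qquad [1]$$

where $\|\gamma\|_0$ counts the nonzero entries of $\gamma\in\mathbf C^L$, and the convex relaxation known as basis pursuit (2),

$$(P_1)\qquad \text{Minimize }\|\gamma\|_1\quad\text{subject to}\quad \mathbf D\gamma=S. \qquad [2]$$

Agreement of the two problems was established for pairs of orthobases in refs. 3 and 4, and for general dictionaries in ref. 1 and, independently, by Gribonval and Nielsen (5). Later proofs by Fuchs (6) and Tropp (7) invert a submatrix of the Gram matrix $\mathbf G=\mathbf D^H\mathbf D$. The shortest argument known to us that covers both thresholds of ref. 1 is the one in Foucart and Rauhut (theorem 5.15 of ref. 8; see also theorem 5.10 of ref. 9). It combines one row of $\mathbf G$ for each atom in the sparse representation.

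As in ref. 1, there are two questions: (*i*) uniqueness of the sparsest representation and (*ii*) equivalence of $(P_0)$ and $(P_1)$. One observation answers both. Suppose a representation with $s$ nonzeros has a rival that is at least as good for either problem. Then their difference $\delta$ obeys $\|\delta\|_1\le 2s\|\delta\|_\infty$. The row of $\mathbf G$ at which $|\delta|$ is largest rules this out.

*Note:* The ingredients are known.

- Choosing the largest entry of a null vector is the classical way to show that a diagonally dominant matrix is nonsingular (10).
- The bound $\|\delta\|_1\le 2s\|\delta\|_\infty$ is a form of the triangle-inequality estimate in refs. 1 and 3. It is stated by Tang and Nehorai (corollary 3.2 of ref. 11). They and Juditsky and Nemirovski (12) test the resulting null-space condition by linear programming.
- Bounding a weighted sum by its largest terms, as in Eq. **5** below, is standard and appears in ref. 12.

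The closest combination of these ideas that we know is due to Li and Chen (13), and is discussed in the next section. We have not seen Theorems 2 and 3 below stated elsewhere.

## The Known Thresholds

Let $B(m)$ be the largest sum of at most $m$ off-diagonal magnitudes from a single row of $\mathbf G$. This is the cumulative coherence, or Babel function (7). Since $\mathbf G$ is Hermitian, columns give the same value. Directly from the definition, $B$ is nondecreasing and $B(m+n)\le B(m)+B(n)$. The three quantities used in ref. 1 are

$$M=B(1),\qquad \mu_{1/2}=\min\{m: B(m)\ge \tfrac12\},\qquad \mu_1=\min\{m:B(m)\ge 1\}. \qquad [3]$$

We interpret $1/0$ and the minimum of the empty set as $\infty$. The result to be proved consists of theorems 7 and 8 of ref. 1, together with the accompanying conclusion for $(P_0)$.

**Theorem 1: Donoho–Elad.** *Let $S=\mathbf D\gamma_0$ and $s=\|\gamma_0\|_0$. If $s<(1+1/M)/2$, or if $s<\mu_{1/2}$, then $\gamma_0$ is the unique solution of $(P_0)$ and the unique solution of $(P_1)$.*

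The case $s=0$ is trivial, so from now on $s$ is a positive integer. Tropp (7) obtained the same conclusion from

$$B(s)+B(s-1)<1. \qquad [4]$$

Either hypothesis of Theorem 1 implies Eq. **4**, whose left side is at most $(2s-1)M$ and at most $2B(s)$.

Li and Chen treat noisy data under a family of conditions (theorem 2.4 of ref. 13). In the case $a=1$ of their theorem they isolate the largest entry of the error, as we shall. They then pass through Euclidean estimates and require $\sqrt{2s-1}\,B(2s-1)<1$. We shall need only $B(2s-1)<1$.

None of these results is used in the proofs below.

## A Uniqueness Theorem from One Row

**Lemma 1: One Row.** *Let $m$ be a positive integer. If some $\delta\ne0$ satisfies $\mathbf D\delta=0$ and $\|\delta\|_1\le (m+1)\|\delta\|_\infty$, then $B(m)\ge1$.*

*Proof:* Scale $\delta$ so that an entry of largest magnitude is $\delta(k)=1$. The other entries have magnitudes at most 1, totaling at most $m$. Let $t$ be the $m$th largest of the numbers $|G_{kj}|$, $j\ne k$, with $t=0$ if there are fewer than $m$ of them. Row $k$ of $\mathbf G\delta=0$ reads $1=-\sum_{j\ne k}G_{kj}\delta(j)$. Writing $x_+=\max(x,0)$ and using $|G_{kj}|\le t+(|G_{kj}|-t)_+$, we get

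$$1\;\le\;\sum_{j\ne k}|G_{kj}|\,|\delta(j)|\;\le\; mt+\sum_{j\ne k}\big(|G_{kj}|-t\big)_+ . \qquad [5]$$

The right side is the sum of the $m$ largest off-diagonal magnitudes in row $k$ (all of them, if there are fewer), so it is at most $B(m)$. ∎

If two distinct representations of $S$ each have at most $s$ nonzeros, their difference $\delta$ has at most $2s$. Thus $\|\delta\|_1\le2s\|\delta\|_\infty$, and the lemma applies with $m=2s-1$. We conclude:

**Corollary 1: Uniqueness.** *If $S=\mathbf D\gamma_0$, $\|\gamma_0\|_0\le s$, and $B(2s-1)<1$, then $\gamma_0$ is the unique solution of $(P_0)$.*

In the same way, a linear dependence among $\sigma$ atoms forces $B(\sigma-1)\ge1$. Hence $\sigma>\mu_1\ge1/M$, which recovers the bounds on the Spark in theorems 4 and 5 of ref. 1.

## An Equivalence Theorem from the Same Row

Lemma 1 does not require $\delta$ to be sparse, so it applies equally to $(P_1)$.

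**Theorem 2: Equivalence.** *If $S=\mathbf D\gamma_0$, $\|\gamma_0\|_0\le s$, and $B(2s-1)<1$, then $\gamma_0$ is the unique solution of $(P_1)$.*

*Proof:* Suppose $\gamma_1\ne\gamma_0$ represents $S$ and $\|\gamma_1\|_1\le\|\gamma_0\|_1$. Then $\delta=\gamma_1-\gamma_0$ satisfies $\mathbf D\delta=0$ and

$$\|\delta\|_1\;\le\;\sum_j\Big(|\delta(j)|+|\gamma_0(j)|-|\gamma_1(j)|\Big)\;\le\;2s\|\delta\|_\infty, \qquad [6]$$

because the summand vanishes where $\gamma_0(j)=0$ and is at most $2|\delta(j)|$ elsewhere. Lemma 1 gives $B(2s-1)\ge1$, a contradiction. ∎

**Recovering Both Thresholds.** If $s<(1+1/M)/2$, then $B(2s-1)\le(2s-1)M<1$. If $s<\mu_{1/2}$, then $B(2s-1)\le2B(s)<1$. In either case Corollary 1 and Theorem 2 apply, and the proof of Theorem 1 is complete. ∎

Tropp's guarantee for $(P_1)$ follows as well, since $B(2s-1)\le B(s)+B(s-1)$. In the notation of ref. 1, the hypothesis of Theorem 2 is exactly

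$$s<(1+\mu_1)/2. \qquad [7]$$

Thus $\mu_1$, introduced there for $(P_0)$, also governs $(P_1)$, and the separate quantity $\mu_{1/2}$ is unnecessary.

**Comparison with Earlier Proofs.** The work above consists of Eqs. **5** and **6**. They replace three arguments in ref. 1: positive definiteness of Gram submatrices for uniqueness, capacity problems for the threshold in $M$, and a matrix norm bound for the threshold in $\mu_{1/2}$. There is no matrix inverse or dual certificate, in contrast with refs. 6 and 7.

The proof in ref. 8 takes $s$ rows of $\mathbf G\delta=0$ and splits each according to the support of $\gamma_0$. It adds the rows, interchanges the summations, and bounds the two resulting double sums separately. It then rearranges to obtain the null space property, from which a version of Eq. **6** gives recovery. The present proof has one row and no double sum, and its estimate on $\mathbf G$ never refers to the support.

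For the threshold in $M$ alone, even the number $t$ can be dropped. With $\delta(k)=\|\delta\|_\infty=1$, Eq. **6** and row $k$ give the contradiction

$$1\le M\big(\|\delta\|_1-1\big)\le(2s-1)M<1. \qquad [8]$$

This special case rests on the same two elementary facts as the proofs in refs. 1 and 5, and we claim only to have condensed them. The substantive simplification is for Theorem 1 as a whole, whose other parts now need no argument of their own.

**Sharpness.** The threshold in $M$ is known to be sharp (14). Eq. **7** is sharp even when the entire function $B$ is prescribed.

**Theorem 3: Best Possible Threshold.** *Suppose $\mathbf D$ has $B(2s-1)\ge1$. Then there is a dictionary, in a space of higher dimension, that has the same function $B$ and in which some signal has two distinct representations, each with $s$ nonzeros and ℓ¹ norm $s$.*

*Proof:* Put $m=2s-1$. Choose $m$ off-diagonal magnitudes from one row of $\mathbf G$ with sum $B(m)$, padding with zeros if necessary. Divide them by $B(m)$ and call the results $a_r$, $r\in\mathbf Z_m$. These numbers sum to 1. Since $B(m)\ge1$, any $n$ of them sum to at most $B(n)$.

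We arrange them according to the classical round-robin schedule. Let $A$ be the symmetric $2s\times2s$ matrix indexed by $\mathbf Z_m\cup\{*\}$, with zero diagonal and

$$A_{ij}=a_{i+j}\quad(i\ne j),\qquad A_{i*}=A_{*i}=a_{2i}\qquad(i,j\in\mathbf Z_m).$$

As $m$ is odd, every index $r$ occurs exactly once off the diagonal in each row. All row sums are therefore 1, and for real $x$,

$$x^T(I-A)x=\tfrac12\sum_{i,j}A_{ij}(x_i-x_j)^2\ge0,$$

with equality when $x$ is constant. Hence $I-A=\mathbf E^T\mathbf E$ for a real matrix $\mathbf E$ whose $2s$ columns have unit length and sum to zero.

Now form the block diagonal dictionary with blocks $\mathbf D$ and $\mathbf E$. Its Gram matrix has blocks $\mathbf G$ and $I-A$, so its cumulative coherence is $B$. The sum of any $s$ of the new atoms equals minus the sum of the other $s$. These are the two representations. ∎

## A Stylized Application

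**Separating Overlapping Pulses from Sinusoids.** Eq. **7** improves on the earlier thresholds when atoms have a few close neighbors. Let $N\ge3$, and let $e_i$, $i\in\mathbf Z_N$, be the standard basis of $\mathbf C^N$. Take as atoms the $N$ unit-length Fourier vectors and the $N$ pulses

$$p_i=(2e_i+e_{i+1})/\sqrt5 .$$

Each pulse has inner product $2/5$ with each of its two neighbors and is orthogonal to all other pulses. Consequently $B(2)+B(1)\ge6/5$. Eq. **4** fails for every $s\ge2$, and so do both hypotheses of Theorem 1, however large $N$ is.

On the other hand, distinct sinusoids are orthogonal, and the inner product of a pulse with a sinusoid has magnitude at most $3/\sqrt{5N}$. Therefore

$$B(m)\le\frac45+\frac{3m}{\sqrt{5N}},$$

which is less than 1 for $m<\sqrt{N/45}$. Corollary 1 and Theorem 2 now yield:

**Theorem 4.** *In this dictionary, a representation using fewer than $(1+\sqrt{N/45})/2$ pulses and sinusoids is the unique solution of both $(P_0)$ and $(P_1)$.*

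---

1. Donoho, D. L. & Elad, M. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 2197–2202.
2. Chen, S. S., Donoho, D. L. & Saunders, M. A. (2001) *SIAM Rev.* **43,** 129–159.
3. Donoho, D. L. & Huo, X. (2001) *IEEE Trans. Inf. Theory* **47,** 2845–2862.
4. Elad, M. & Bruckstein, A. M. (2002) *IEEE Trans. Inf. Theory* **48,** 2558–2567.
5. Gribonval, R. & Nielsen, M. (2003) *IEEE Trans. Inf. Theory* **49,** 3320–3325.
6. Fuchs, J.-J. (2004) *IEEE Trans. Inf. Theory* **50,** 1341–1344.
7. Tropp, J. A. (2004) *IEEE Trans. Inf. Theory* **50,** 2231–2242.
8. Foucart, S. & Rauhut, H. (2013) *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, New York).
9. Lu, J. (2026) *A First Course in Sparse Optimization*, arXiv:2601.06173.
10. Horn, R. A. & Johnson, C. R. (1985) *Matrix Analysis* (Cambridge Univ. Press, Cambridge, U.K.), Chap. 6.
11. Tang, G. & Nehorai, A. (2011) *Verifiable and Computable Performance Analysis of Sparsity Recovery*, arXiv:1102.4868.
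12. Juditsky, A. & Nemirovski, A. (2008) *On Verifiable Sufficient Conditions for Sparse Signal Recovery via ℓ₁ Minimization*, arXiv:0809.2650.
13. Li, P. & Chen, W. (2018) *Signal Recovery under Cumulative Coherence*, arXiv:1806.10790.
14. Cai, T. T., Wang, L. & Xu, G. (2010) *IEEE Trans. Inf. Theory* **56,** 3516–3522.
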